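\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{cs}{Case Study}
\newcommand{\bfh}{\boldsymbol{h}}
\newcommand{\bfg}{\boldsymbol{g}}

\begin{document}

\title{A short proof of the cost gradient formula and local convexity for a fleet of trains on level track with prescribed signal times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Howlett, Pudney and Albrecht considered a fleet of trains on level track, kept apart by equality constraints on the times at which they pass the signals. They found a formula for the gradient of total tractive energy with respect to these times. They also showed that the energy is convex for constant-speed strategies and argued that it is locally convex for realistic strategies. We give a short proof of these results. As in their work, the realistic strategies are taken to be of optimal type, with a speedhold phase on every section except possibly the last one before a stop. We put a price on the running time for each section and show, by sliding each acceleration or coast phase along the track, that a strategy of optimal type has a lower priced cost than its neighbours. This one inequality gives both the gradient formula and strict local convexity. No switching speed is differentiated with respect to the schedule and no Hessian matrix is estimated. An example shows that, for the general performance functions considered, the convexity need not be global.
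\end{abstract}

\section{Introduction}
\label{s:int}

Trains that follow one another along a line must be kept apart, and a timetable can do this by prescribing when each train passes each signal. The prescribed times also affect the energy used. A planner therefore needs to know how the energy changes when a time is moved, and whether a schedule at which these changes balance is really a minimum. Howlett, Pudney and Albrecht \cite{hpa} answered both questions for level track. Our purpose is to give a simpler proof of their answer.

Section~\ref{s:pf} states the problem, Section~\ref{s:em} gives the model and Section~\ref{s:sot} describes the strategies. The theorem is stated in Section~\ref{s:mtr}.

\subsection{The problem formulation}
\label{s:pf}

There are signals at $x_0<\cdots<x_n$, where $n\geq2$, and trains ${\mathfrak T}_1,\ldots,{\mathfrak T}_m$. Section $j$ of the track is $[x_{j-1},x_j]$. Train ${\mathfrak T}_i$ leaves $x_j$ at time $t_{i,j}$ after a known stopping time $\sigma_{i,j}\geq0$, so its running time on section $j$ is $\tau_{i,j}=t_{i,j}-\sigma_{i,j}-t_{i,j-1}$. The stopping patterns, the journey times $T_i$ and the buffer times $\delta_i\geq0$ are given. The constraints are
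\begin{equation}
\label{sep}
t_{1,0}=0,\qquad t_{i,n}=t_{i,0}+T_i,\qquad t_{i+1,j-1}=t_{i,j+1}+\delta_i\quad(i<m,\ 1\leq j<n).
\end{equation}
The times left free are $h_j=t_{1,j}$ for $1\leq j<n$ and $h_{n+i-1}=t_{i+1,n-1}$ for $1\leq i<m$. They form the \emph{schedule} $\bfh\in{\mathbb R}^{n+m-2}$.

\begin{problem}
\label{p1}
Find conditions under which $\bfh$ minimizes the total tractive energy of the fleet. $\hfill\Box$
\end{problem}

\subsection{The equations of motion}
\label{s:em}

The speed $v=v(x)$ of a train and the cost of a run from one stop to the next are given by
\begin{equation}
\label{em}
vv'=u-r(v),\qquad -K(v)\leq u\leq H(v),\qquad J=\int\max\{u,0\}\,dx.
\end{equation}
The bounds $H$ and $K$ are positive, continuous and nonincreasing. The function $\varphi(y)=yr(y)$ is nonnegative, differentiable and strictly convex, with $\varphi(0)=0$ and $r(y)\to\infty$ as $y\to\infty$. Hence $r$ and $\psi(y)=y^2r'(y)$ are positive, continuous and strictly increasing for $y>0$. This is the model of \cite{hpa}, with the continuity and differentiability used there made explicit. Each train has its own functions $H_i,K_i,r_i$. Trains travel only at speeds where $H>r$.

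Solutions of (\ref{em}) with $u=H(v)$, $u=0$ and $u=-K(v)$ are called \emph{power}, \emph{coast} and \emph{brake arcs}. Because the track is level, a translate of an arc is again an arc. A speed profile $w$ can cross a power arc only downwards, since $\int^{w(x)}y\,dy/[H(y)-r(y)]-x$ is nonincreasing. Where it does not brake, it can cross a coast arc only upwards, since $\int^{w(x)}y\,dy/r(y)+x$ is nondecreasing.

\subsection{The strategies of optimal type}
\label{s:sot}

Consider a single run, and relabel its signals as $x_0,\ldots,x_n$ with $n\geq1$. A strategy of optimal type has an \emph{optimal driving speed} $V_j$ on each section, and a \emph{plateau} there at a speed $Z_j$. The plateau is a speedhold phase of positive length with $Z_j=V_j$. On the last section we also allow a \emph{rapid-transit finish}. In that case the plateau is a single interior point, reached under power, and $Z_n\leq V_n$.

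The train starts from rest and follows a power arc to the first plateau. It moves from each plateau to the next along one power or coast arc, which is absent if the two speeds agree, and it passes $x_j$ at speed $U_j$. After the last plateau it coasts to speed $U_n$ and follows a brake arc to rest. Define
\begin{equation}
\label{price}
\mu_j=\psi(V_j),\qquad f_j(y)=r(y)+\mu_j/y,\qquad \lambda_j=f_j(Z_j).
\end{equation}
The switching speeds are required to satisfy
\begin{equation}
\label{switch}
\lambda_{j+1}-\lambda_j=(\mu_{j+1}-\mu_j)/U_j\quad(j<n),\qquad \lambda_n=\mu_n/U_n.
\end{equation}
These are the strategies of \cite[Section 1.4]{hpa}. Indeed $\lambda_j=\varphi'(V_j)$ for a speedhold phase, while for a rapid-transit finish (\ref{switch}) gives $\lambda_n=\varphi(Z_n)/(Z_n-U_n)$ and
\begin{equation}
\label{rt}
\psi(V_n)=\varphi(Z_n)U_n/(Z_n-U_n).
\end{equation}
Thus (\ref{switch}) contains all three of the rules denoted there by $U_b$, $U_s$ and $U_s^{\dag}$.

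Two strategies are \emph{close} if their speeds $V_1,\ldots,V_n,Z_n$ and the lengths of their last plateaus are close. The other speeds, the phase lengths and the running times depend continuously on these data (see the Appendix).

\subsection{The main theoretical result}
\label{s:mtr}

We return to the fleet. For constant-speed strategies the speeds are $W_{i,j}=(x_j-x_{j-1})/\tau_{i,j}$ and the cost is $L(\bfh)=\sum_{i,j}(x_j-x_{j-1})r_i(W_{i,j})$. For strategies of optimal type, $V_{i,j}$ is the optimal driving speed of ${\mathfrak T}_i$ on section $j$ and $J(\bfh)$ is the sum of the costs of all runs. Let ${\mathcal F}_{i,k}$ be the set of $j$ for which (\ref{sep}) makes $t_{i,j}$ equal to $h_k$ plus a constant. Terms that refer to a section $0$ or $n+1$ are read as zero.

\begin{theorem}
\label{main}
Assume the level-track model of Section~\ref{s:em}. The trains need not be identical.
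\begin{itemize}
\item[\rm(a)] The cost $L$ is strictly convex on the set of schedules with positive running times, and
\begin{equation}
\label{gradL}
\frac{\partial L}{\partial h_k}=\sum_{i=1}^m\sum_{j\in{\mathcal F}_{i,k}}\left[\psi_i(W_{i,j+1})-\psi_i(W_{i,j})\right].
\end{equation}
If this set is nonempty then $L$ has exactly one stationary point, which is its minimizer.
\item[\rm(b)] Suppose every run uses a strategy of optimal type, as defined in Section~\ref{s:sot}, that depends continuously on $\bfh$ in an open set ${\mathcal H}$. Then $J$ is continuously differentiable on ${\mathcal H}$, with
\begin{equation}
\label{gradJ}
\frac{\partial J}{\partial h_k}=\sum_{i=1}^m\sum_{j\in{\mathcal F}_{i,k}}\left[\psi_i(V_{i,j+1})-\psi_i(V_{i,j})\right],
\end{equation}
and $J$ is strictly convex on every convex subset of ${\mathcal H}$. A stationary point in such a subset is the unique minimizer of $J$ there.
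\item[\rm(c)] Any strategies of optimal type that meet a schedule $\bfh_0$ extend to a locally unique continuous family, as in {\rm(b)}, on a neighbourhood of $\bfh_0$.
\end{itemize}
\end{theorem}

It follows from (b) and (c) that the right-hand side of (\ref{gradJ}) vanishes at every solution of Problem~\ref{p1} in which the trains use strategies of optimal type.

\section{Structure of the paper}

Sections~\ref{s:pw} and \ref{s:con} describe earlier work and what is new here. Section~\ref{s:tc} records two properties of the time constraints. Part (a) of the theorem is proved in Section~\ref{s:css} and part (b) in Section~\ref{s:real}. Section~\ref{s:cs} contains an example that limits the scope of convexity. Part (c) is proved in the Appendix.

\section{Previous work}
\label{s:pw}

The form of an optimal strategy for one train is obtained from the Pontryagin principle in \cite{key,how,khm,liu}. Intermediate time constraints and the separation of two trains are studied in \cite{two1,two2}. For a level run with no intermediate constraints, the cost is a strictly convex function of journey time with derivative $-\psi(V)$ \cite{ct}. The derivative formula also appears in \cite{liu}.

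Parts (a) and (b) of Theorem~\ref{main} are the results of \cite[Sections 6 and 7]{hpa}. For (a), the authors compute the Hessian and examine its principal minors. For (\ref{gradJ}), they take the speeds to be differentiable functions of the schedule, differentiate every time constraint and the cost, and eliminate the derivatives of the speeds. The rapid-transit finish needs a second calculation, which is given for two sections in \cite[Appendix A.2]{hpa}. For local convexity they refer to the algebraic estimates in three appendices of \cite{two2}. We know of no later proof. The convex relaxation in \cite{lu} concerns a discretized single-train model with quadratic resistance, and the recent fleet problem in \cite{hkp} constrains energy rather than signal times.

Our argument borrows two ideas. The first is that a minimizer of a priced cost yields a supporting plane for the constrained cost. This is standard in Lagrangian theory \cite{eve}, and the multipliers $\psi(V_j)$ already occur in \cite[Appendix A.1]{hpa}. The second is the integrand $r(v)+\psi(V)/v$. It comes from the local energy minimization principle of Howlett, Pudney and Vu \cite{hpv}, which locates the switching points around a steep gradient by varying a single phase. Uniqueness for that problem is proved in \cite{uni}.

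\section{Contribution}
\label{s:con}

We show that the priced cost of a run splits into pieces that can be minimized separately, each by a translation in one variable. The resulting inequality, Lemma~\ref{cmp}, replaces both gradient calculations and the convexity estimates. It needs no second derivative of $r$. It also covers schedules at which a transition changes from power to coast, or a final speedhold gives way to a rapid-transit finish.

Like \cite{hpa}, we take the form of the strategies as given, and we do not repeat its derivation from the Pontryagin principle. No other result from train control is assumed. Differentiable dependence on the schedule, which \cite{hpa} takes for granted, is weakened to continuous dependence, and part (c) proves the latter.

\section{The time constraints for the fleet}
\label{s:tc}

By induction on $i$, the constraints (\ref{sep}) make each $t_{i,j}$ either a constant or some $h_k$ plus a constant. Hence the vector of running times is an affine function $\tau=A\bfh+\tau^0$. The matrix $A$ is injective, because the running times determine all the $t_{i,j}$, one train after another, starting from $t_{1,0}=0$. Increasing $t_{i,j}$ lengthens $\tau_{i,j}$ and shortens $\tau_{i,j+1}$ by the same amount. So for any numbers $\mu=[\mu_{i,j}]$ we have
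\begin{equation}
\label{chain}
(-A^T\mu)_k=\sum_{i=1}^m\sum_{j\in{\mathcal F}_{i,k}}(\mu_{i,j+1}-\mu_{i,j}).
\end{equation}

\section{Optimal schedules for constant-speed strategies}
\label{s:css}

The term $(x_j-x_{j-1})r_i(W_{i,j})$ depends only on $\tau_{i,j}$. Its derivative $-\psi_i(W_{i,j})$ is strictly increasing in $\tau_{i,j}$. Since $A$ is injective, $L$ is strictly convex, and (\ref{chain}) gives (\ref{gradL}). The domain of $L$ is bounded and $L\to\infty$ at its boundary, so a minimizer exists whenever the domain is nonempty. This proves Theorem~\ref{main}(a). If each $\psi_i$ is differentiable then the Hessian is $A^TDA$, where $D$ is diagonal with entries $W_{i,j}\psi_i'(W_{i,j})/\tau_{i,j}$.

\section{Optimal schedules for realistic strategies}
\label{s:real}

\subsection{A comparison inequality for one run}

We use the notation of Section~\ref{s:sot} and write $\tau_j(w)=\int_{x_{j-1}}^{x_j}dx/w$.

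\begin{lemma}
\label{cmp}
Every strategy of optimal type has a neighbourhood in which any two distinct strategies of optimal type $v$ and $w$ for the same run satisfy
\begin{equation}
\label{ineq}
J(w)+\sum_{j=1}^n\mu_j\tau_j(w)>J(v)+\sum_{j=1}^n\mu_j\tau_j(v),
\end{equation}
where the prices $\mu_j=\psi(V_j)$ are those of $v$.
\end{lemma}

\noindent{\bf Proof.} The quantities $V_j,Z_j,U_j,f_j,\lambda_j$ all refer to $v$. The run starts and ends at rest, so the control $u$ of $w$ satisfies $\int u\,dx=\int r(w)\,dx$. The left-hand side of (\ref{ineq}) therefore equals
\begin{equation}
\label{lag}
\sum_{j=1}^n\int_{x_{j-1}}^{x_j}\left[f_j(w)+\max\{-u,0\}\right]dx.
\end{equation}
Since $f_j'(y)=[\psi(y)-\psi(V_j)]/y^2$, we have the following rule.
\begin{equation}
\label{rule}
\mbox{\emph{Moving a speed towards $V_j$, without passing it, strictly decreases $f_j$.}}
\end{equation}
Cut the track at the midpoints $c_1,\ldots,c_n$ of the plateaus of $v$. We show that on each piece $v$ contributes less to (\ref{lag}) than $w$ does, unless $w=v$ on that piece.

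We choose the neighbourhood so small that $w$ begins to brake beyond $c_n$ and at a speed below $Z_n$, and that each $w(x_j)$ is very close to $U_j$. The shifts in Step 2 are then shorter than half of every speedhold phase of $v$, with one exception. If the centre of the neighbourhood has a rapid-transit finish, the last speedhold may be short or absent. In that case, if $n>1$, all strategies in the neighbourhood enter the last section under power.

\medskip
\noindent{\bf Step 1: the start.} On $[x_0,c_1]$ we have $v=\min\{V_1,\alpha\}$ and $w\leq\alpha$, where $\alpha$ is the power arc from rest. So $v$ lies between $w$ and $V_1$, and (\ref{rule}) applies.

\medskip
\noindent{\bf Step 2: passing a signal.} Consider $[c_j,c_{j+1}]$. If $V_j=V_{j+1}$ then $v=V_j$ on this piece and (\ref{rule}) applies. Otherwise let $\gamma$ be the transition arc of $v$, continued in both directions but held constant once it reaches $V_j$ on the left or $V_{j+1}$ on the right. Then $v=\gamma$ on the piece.

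Slide $\gamma$ by the least amount $s$ that brings $\gamma(x_j+s)$ as close as possible to $w(x_j)$. By the crossing properties in Section~\ref{s:em}, $\gamma(x+s)$ lies between $w(x)$ and $V_j$ for $x<x_j$, and between $w(x)$ and $V_{j+1}$ for $x>x_j$. For a power transition this is because $w$ lies on or above the sliding arc before $x_j$ and on or below it afterwards. For a coast transition the inequalities are reversed. If $w(x_j)$ is outside the range of $\gamma$, then $\gamma(x+s)$ equals the driving speed on one side of $x_j$ and the inequality on the other side still holds. By (\ref{rule}), the contribution of $w$ is at least
\[
\Phi(s)=\int_{c_j+s}^{x_j+s}f_j(\gamma)\,dx+\int_{x_j+s}^{c_{j+1}+s}f_{j+1}(\gamma)\,dx,
\]
with equality only if $w=\gamma(\cdot+s)$ on the piece. The contribution of $v$ is $\Phi(0)$.

Now let the shift vary between $0$ and this value, and put $p=\gamma(x_j+s)$ and $q=\gamma(c_{j+1}+s)$. Since $\gamma(c_j+s)=V_j$,
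\begin{equation}
\label{d1}
\Phi'(s)=f_j(q)-\lambda_j-(\mu_{j+1}-\mu_j)\left(\frac1p-\frac1q\right).
\end{equation}
At $s=0$ we have $p=U_j$ and $q=Z_{j+1}$, so $\Phi'(0)=0$ by (\ref{switch}). Moreover $\Phi'$ is strictly increasing. Outside the exceptional case, $q$ is constant and $p$ moves in the direction given by the sign of $\mu_{j+1}-\mu_j$. In the exceptional case the transition is a power arc, so $\mu_{j+1}>\mu_j$ and $f_j(q)$ is nondecreasing. Also $1/p$ falls faster than $1/q$, because $1/\gamma$ falls at the rate $[H(\gamma)-r(\gamma)]/\gamma^3$, which decreases with speed, until $\gamma$ becomes constant. Hence $\Phi(s)>\Phi(0)$ for $s\neq0$.

\medskip
\noindent{\bf Step 3: the stop.} On $[c_n,x_n]$ both strategies finish along the same brake arc $\beta$. Let $\gamma$ now be the final coast arc of $v$, continued in both directions but held constant once it reaches $V_n$ on the left. Suppose $w$ begins to brake at position $b$ and speed $p=\beta(b)$. Slide $\gamma$ so that $\gamma(b+s)=p$. Before $b$ the profile $w$ lies on or below the sliding coast arc, so $\gamma(x+s)$ lies between $w(x)$ and $V_n$. By (\ref{rule}), the contribution of $w$ is at least
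\[
\Phi(s)=\int_{c_n+s}^{b+s}f_n(\gamma)\,dx+\int_b^{x_n}\left[f_n(\beta)+K(\beta)\right]dx,
\]
with equality only if $w=\gamma(\cdot+s)$ on $[c_n,b]$. Again $v$ contributes $\Phi(0)$.

Regard $b$ and $p$ as functions of $s$, and put $q=\gamma(c_n+s)$. The relations $p=\gamma(b+s)=\beta(b)$ give $-pp'=r(p)(1+b')=[K(p)+r(p)]b'$. Thus $K(p)b'=r(p)$ and $-pp'>r(p)$. It follows that
\[
\Phi'(s)=\frac{\mu_n}{p}-f_n(q),\qquad
\Phi''(s)>\frac{\mu_nr(p)}{p^3}-\frac{[\mu_n-\psi(q)]r(q)}{q^3}.
\]
The second formula remains valid when $q=V_n$, because $f_n'(V_n)=0$. By (\ref{switch}) we have $\Phi'(0)=0$. At any zero of $\Phi'$ we have $r(q)=\mu_n(1/p-1/q)$. So $p<q$ and
\[
\mu_n[r(q)-r(p)]=\mu_n\int_p^q\frac{\psi(y)}{y^2}\,dy\leq\psi(q)r(q).
\]
This says that $[\mu_n-\psi(q)]r(q)\leq\mu_nr(p)$, and hence $\Phi''>0$ there. Every zero of $\Phi'$ is therefore an upward crossing, so $s=0$ is the only one. Thus $\Phi(s)>\Phi(0)$ for $s\neq0$.

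\medskip
Adding the pieces gives (\ref{ineq}). $\hfill\Box$

\subsection{The cost gradient and convexity for the fleet}

We now prove Theorem~\ref{main}(b). Let $\bfg(\bfh)=-A^T\mu$, where $\mu_{i,j}=\psi_i(V_{i,j})$. This function is continuous, and by (\ref{chain}) it is the right-hand side of (\ref{gradJ}). Take distinct schedules $\bfh$ and $\bfh+\Delta$ near a given point of ${\mathcal H}$. At least one run differs between them, because $A$ is injective. Sum (\ref{ineq}) over all runs, and then do the same with the two schedules interchanged. We obtain
\begin{equation}
\label{sandwich}
\bfg(\bfh)\cdot\Delta<J(\bfh+\Delta)-J(\bfh)<\bfg(\bfh+\Delta)\cdot\Delta.
\end{equation}
The outer terms differ by $o(\|\Delta\|)$, so $J$ is differentiable and $\nabla J=\bfg$. They also show that the derivative of $J$ along any line segment in ${\mathcal H}$ is strictly increasing near each point, and hence along the whole segment. So $J$ is strictly convex on every convex subset of ${\mathcal H}$, and the statement about stationary points follows. $\hfill\Box$

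\begin{remark}
The resemblance between (\ref{gradL}) and (\ref{gradJ}) was noted in \cite{hpa}. Rule (\ref{rule}) explains it. In both models $\psi(V)$ is the price of time at which $V$ is the cheapest speed. $\hfill\Box$
\end{remark}

\begin{remark}
We used (\ref{sep}) only through the properties in Section~\ref{s:tc}. The proof of (b) therefore also applies when some of the separation equalities are dropped, provided the free times are still determined by the running times. $\hfill\Box$
\end{remark}

\section{A case study}
\label{s:cs}

The following example shows that Lemma~\ref{cmp} cannot be made global under the hypotheses of Section~\ref{s:em}.

\begin{cs}
Let $r(y)=1+\epsilon y$ with $0<\epsilon<1/240$. Choose $H$ with $H=2$ on $(0,2]$ and $H=1+4\epsilon$ on $[5/2,3]$. Consider a run with three sections, where the middle section has length $5$ and the outer sections are very long. Let $v$ and $w$ be the strategies of optimal type with speedhold phases at speeds $(3,1,3)$ and $(3,3,3)$ respectively. For $v$ we have $U_1=U_2=2$. Its transitions occupy at most $3/2+3$ units of the middle section, so there is room for the speedhold phase.

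With the prices of $v$ we have $f_j(y)-\lambda_j=\epsilon(y-V_j)^2/y\geq0$. The two strategies have the same initial power phase and the same final coast and brake phases. Between these, the integral of $f_j-\lambda_j$ is $20\epsilon/3$ for $w$. For $v$, the acceleration from speed $5/2$ to speed $3$ on the last section alone contributes
\[
\int_{5/2}^3\frac{(3-y)^2}{4-y}\,dy\geq\frac1{36}>\frac{20\epsilon}{3}.
\]
By (\ref{lag}), the inequality (\ref{ineq}) is reversed. The cost of $w$ thus lies below the tangent plane at $v$. Hence no convex function of the running times gives the cost of every strategy of optimal type for this run. $\hfill\Box$
\end{cs}

\section{Conclusions}

On level track a strategy of optimal type has a lower priced cost than its neighbours when time on each section is priced at $\psi(V_j)$. We proved this by sliding one arc at a time. The cost gradient formula and strict local convexity for the fleet are the two immediate consequences of the resulting inequality (\ref{sandwich}).

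\appendix

\section{Appendix: Continuous dependence on the schedule}

We prove Theorem~\ref{main}(c). It is enough to consider one run. Fix $x_0,\ldots,x_{n-1}$ and leave the stopping point $x_n$ free. Describe a strategy of optimal type by $(V_1,\ldots,V_n,z)\in{\mathbb R}^{n+1}$, where, in fixed units, $Z_n=\min\{z,V_n\}$ and the last plateau has length $\max\{z-V_n,0\}$.

These parameters determine the strategy continuously. Indeed $U_n=\mu_n/\lambda_n<Z_n$. If $j<n$ and $Z_j\neq Z_{j+1}$, the function
\[
[f_j(y)-\lambda_j]-[f_{j+1}(y)-\lambda_{j+1}]=\lambda_{j+1}-\lambda_j-(\mu_{j+1}-\mu_j)/y
\]
is monotone, and by (\ref{rule}) it is negative at $Z_j$ and positive at $Z_{j+1}$. Its unique zero $U_j$ is thus continuous in the parameters and lies strictly between $Z_j$ and $Z_{j+1}$. This also gives continuity where $Z_j=Z_{j+1}$. The phase lengths and times are integrals between these speeds, so they are continuous as well.

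The admissible parameters form an open set. They must be positive, with $H(Z_j)>r(Z_j)$ for all $j$ and with speedhold phases of positive length for $j<n$. In addition, if $n>1$, either $z>V_n$ or $Z_n>V_{n-1}$.

Consider the continuous map $(V_1,\ldots,V_n,z)\mapsto(\tau_1,\ldots,\tau_n,x_n)$. The conditions imposed on the neighbourhood in Lemma~\ref{cmp} are open conditions on the parameters. So the lemma applies to any two strategies with a common stopping point in a small open set of parameters. If two distinct such strategies had the same running times, each would cost strictly more than the other. The map is therefore locally injective.

Brouwer's theorem on invariance of domain \cite{bro} states that a continuous injection from an open subset of ${\mathbb R}^d$ into ${\mathbb R}^d$ is a homeomorphism onto an open set. Our map thus has a continuous local inverse. Fixing $x_n$ and substituting $\tau=A\bfh+\tau^0$ gives the required family. $\hfill\Box$

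\end{document}
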